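# The optimal accuracy of energy estimation and rank selection for deformed random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=C+E$, where $C$ is a deterministic $M\times M$ matrix and $E$ has centered i.i.d. entries with known variance $\sigma^2$ and finite fourth moment. Rohde (2012) and Jurczak (2012) bounded the bias that arises when the energy $\|\pi_rC\|_{S_2}^2$ of the best rank-$r$ approximation of $C$ is estimated through the empirical projection. We ask whether another estimator can do better. For $r\le M/2$ and every $\lambda>0$ we show that the minimax error over $\|C\|_{S_\infty}\le\lambda$ is of order
$$r\lambda^2\min\Big(1,\ \frac{\log(eM/r)}{\log M}\,\log\Big(1+\frac{\sigma\sqrt M}{\lambda}\Big)\Big).$$
The upper bound holds for every such noise, and the lower bound holds for Gaussian noise. Thus for strong signals the empirical projection can be beaten precisely when $r=M^{1-o(1)}$. As an application, we show that the rank needed to capture a given fraction of the energy can be selected consistently if and only if $\|C\|_{S_2}\gg\sigma M/\log M$.

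## 1 Introduction

Let $M\ge2$ and let $C\in\mathbb R^{M\times M}$ have singular values $\lambda_1\ge\dots\ge\lambda_M$. We observe $X=C+E$. The entries of $E$ are centered and i.i.d., with known variance $\sigma^2>0$ and fourth moment $m_4<\infty$. The largest singular value of $E$ is $\sigma_1$.

For $1\le r<M$, let $\pi_r$ and $\hat\pi_r$ maximize $\|\tilde\pi_rC\|_{S_2}$ and $\|\tilde\pi_rX\|_{S_2}$, respectively, over the set $\mathcal S_{M,r}$ of orthogonal rank-$r$ projections. Put $r_M:=r\wedge(M-r)$ and
$$F_r:=\|\pi_rC\|_{S_2}^2=\sum_{j\le r}\lambda_j^2,\qquad R_r:=\|C-\pi_rC\|_{S_2}^2=\sum_{j>r}\lambda_j^2 .$$
These quantities determine the smallest rank that captures a fraction $\alpha$ of the energy of $C$,
$$r_\alpha:=\min\{r:\ F_r\ge\alpha\|C\|_{S_2}^2\}.\tag{1.1}$$
The empirical estimator $\|\hat\pi_rX\|_{S_2}^2-\sigma^2rM$ of $F_r$ has bias $\mathbb EZ_{\hat\pi_r}$, where
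$$Z_{\hat\pi_r}:=\|\hat\pi_rX\|_{S_2}^2-\|\pi_rX\|_{S_2}^2 .$$

We recall two results on this bias. Throughout, $\lesssim$ denotes an inequality up to a constant that depends only on $m_4/\sigma^4$, and $\sim$ denotes such an inequality in both directions.

**Theorem 1 (Jurczak (2012), Theorem 3, bound I).** *For every $C$,*
$$\mathbb EZ_{\hat\pi_r}\lesssim r_M\,\sigma\sqrt M\,\big(\sigma\sqrt M+\lambda_1\big).$$

**Theorem 2 (Rohde (2012), proof of Proposition 3.1).** *For Gaussian noise, $C=\lambda\,\mathrm{Id}$ and $r\le M/2$, there is an absolute constant $c>0$ with*
$$\mathbb EZ_{\hat\pi_r}\ge c\,\sigma\lambda r\sqrt{M-r}-\sigma^2rM .$$

So Theorem 1 gives the worst-case bias of the empirical estimator for large amplitudes. Neither result says whether this error is caused by the estimator or is forced by the data. We answer this question for all ranks and amplitudes. The answer is governed by
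$$\gamma_r:=\frac{\log(eM/r_M)}{\log M}.$$
Since $F_r+R_r=\|C\|_{S_2}^2$ is easy to estimate, we state the rate for the shorter of the two sums. Let $T_r:=F_r$ if $r\le M/2$, and $T_r:=R_r$ otherwise.

**Theorem 3 (Minimax rate).** *Let $1\le r<M$, $\lambda>0$ and*
$$\rho:=r_M\lambda^2\min\Big(1,\ \gamma_r\log\Big(1+\frac{\sigma\sqrt M}{\lambda}\Big)\Big).$$

*(i) There is an estimator $\hat T$, depending only on $X,\sigma,r,\lambda$, with $\sup_{\lambda_1\le\lambda}\mathbb E|\hat T-T_r|\lesssim\rho$.*

*(ii) For Gaussian noise, every estimator $\hat T$ satisfies $\sup_{\lambda_1\le\lambda}\mathbb E|\hat T-T_r|\gtrsim\rho$.*

For $\lambda\ge\sigma\sqrt M$ we have $\rho\sim\gamma_r\,r_M\sigma\sqrt M\lambda$. Let $r\le M/2$ and let $\lambda$ be at least a large multiple of $\sigma\sqrt M$. By Theorem 2, the empirical estimator then misses the optimal rate if $r=M^{1-o(1)}$. It attains that rate if $r\le M^{1-\varepsilon}$ for a fixed $\varepsilon>0$; see (4.4).

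The gain does not require any knowledge of the amplitude. The bound of Theorem 1 can be attained with $\sigma$ replaced by $\gamma_r\sigma$ and $\lambda_1$ replaced by $\lambda_{r+1}$.

**Theorem 4 (Universal upper bound).** *Put $\delta:=\gamma_r\sigma\sqrt M$. There are estimators $\hat F_r,\hat R_r$, depending only on $X,\sigma,r$, such that for every $C$*
$$\mathbb E|\hat R_r-R_r|\lesssim r_M\,\delta\,(\delta+\lambda_{r+1}),\qquad 
\mathbb E|\hat F_r-F_r|\lesssim r_M\,\delta\,(\delta+\lambda_{r+1})+\sigma\|\pi_rC\|_{S_2}.$$

The closest earlier work is Thépaut and Verzelen (2021), who treat rectangular matrices. In the square case, for Gaussian noise and $\lambda_1\lesssim\sigma\sqrt M$, they estimate the nuclear norm, and the sequence of singular values in $\ell_1$, at the optimal rate $\sigma M^{3/2}/\log M$. They use a moment method related to that of Kong and Valiant (2017).

Their result gives an error $\sigma^2M^2/\log M$ for $F_r$. This improves on Theorem 1 only if $r_M\gg M/\log M$, and by Theorem 3 it is sharp only if $r_M\sim M$. To our knowledge, the dependence on the rank and on the amplitude, the bound under four moments for unrestricted $C$, and the threshold for (1.1) in Section 6 are new. Free deconvolution (Arizmendi, Tarrago and Vargas (2020)) addresses the related problem of recovering a spectral measure.

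Several of our tools are borrowed:

- Stefanski (1989) removes Gaussian noise by adding imaginary noise.
- Band-limited kernels are standard in deconvolution (Stefanski and Carroll (1990)).
- We use Lindeberg's replacement method as in Chatterjee (2006).
- Moment-matching priors obtained by duality go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

The factor $\log(eM/r_M)$ has a simple origin. Errors made at the other $M-r_M$ singular values have to be damped by a factor $r_M/M$. We therefore use a kernel whose order grows like $\log(eM/r_M)$, and a weighted approximation problem shows that the resulting loss of resolution is unavoidable.

Section 2 fixes notation, and Section 3 contains the deterministic estimates. Theorem 4 is proved in Section 4 and Theorem 3 in Section 5. Section 6 treats the selection of the rank.

## 2 Preliminaries

Dividing $X$ by $\sigma\sqrt M$, **we assume $\sigma^2=1/M$ in all proofs.** Put $\ell:=\log(eM/r_M)>1$. We will use the elementary inequalities
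$$\frac1{\log M}\le\gamma_r\le3,\qquad r_M\gamma_r\ge1,\qquad r_M\gamma_r^2\gtrsim1,\qquad \log M\le\ell\log(er_M).\tag{2.1}$$

By Latała (2005), in the form of Theorem 4 of Jurczak (2012), we have $\mathbb E\sigma_1^2\lesssim1$.

Let $G$ be an auxiliary matrix of i.i.d. $N(0,1/M)$ entries, independent of $E$. The bound $\mathbb E\|G\|_{S_\infty}\le2$ and Gaussian concentration (Davidson and Szarek (2001)) give
$$\mathbb E\exp(x\|G\|_{S_\infty})\le e^{2x+x^2/(2M)}\le e^{3x},\qquad 0\le x\le 2M.\tag{2.2}$$

Let $\pi$ be a deterministic orthogonal projection of rank $k$. Then $\operatorname{tr}(E^T\pi C)$ has variance $\|\pi C\|_{S_2}^2/M$. Moreover, $\|\pi E\|_{S_2}^2$ has mean $k$ and variance at most $3m_4kM\lesssim1$. Hence
$$\mathbb E\big|\|\pi X\|_{S_2}^2-k-\|\pi C\|_{S_2}^2\big|\lesssim 1+M^{-1/2}\|\pi C\|_{S_2}.\tag{2.3}$$
For $\pi=\mathrm{Id}$, this bounds the error of $\hat S:=\|X\|_{S_2}^2-M$ as an estimator of $\|C\|_{S_2}^2$.

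Finally, for $\tau\ge0$ let $g_\tau(x):=(\tau^2-x^2)_+$. Fourier inversion gives
$$g_\tau(x)=\int_{\mathbb R} w_\tau(\omega)\cos(\omega x)\,d\omega,\qquad w_\tau(\omega)=\frac2\pi\,\frac{\sin\tau\omega-\tau\omega\cos\tau\omega}{\omega^3},$$
and
$$|w_\tau(\omega)|\le\min(\tau^3,\,2\tau/\omega^2).\tag{2.4}$$

## 3 Deterministic estimates for sums of squared singular values

The first lemma is a variant of Proposition 1 of Jurczak (2012). The identity for $D$ in its proof is a form of the excess risk decomposition of Reiss and Wahl (2020).

**Lemma 1.** $Z_{\hat\pi_r}\le4r_M\sigma_1(\sigma_1+\lambda_{r+1})$.

*Proof.* The matrix $\Delta:=\hat\pi_r-\pi_r$ has rank at most $2r_M$ and spectral norm at most $1$. Put
$$D:=\|\pi_rC\|_{S_2}^2-\|\hat\pi_rC\|_{S_2}^2,\qquad A:=CC^T-\lambda_{r+1}^2\mathrm{Id}.$$
Then $A$ commutes with $\pi_r$, and $|A|=(2\pi_r-\mathrm{Id})A$. Expanding $\Delta^2$ gives $\operatorname{tr}(\Delta^2|A|)=-\operatorname{tr}(\Delta A)=D$. Hence $\|\Delta C\|_{S_2}^2\le D+2r_M\lambda_{r+1}^2$, and
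$$\begin{aligned}Z_{\hat\pi_r}&=-D+2\operatorname{tr}(E^T\Delta C)+\operatorname{tr}(E^T\Delta E)\\&\le-D+2\sigma_1\sqrt{2r_M}\big(\sqrt D+\sqrt{2r_M}\,\lambda_{r+1}\big)+2r_M\sigma_1^2 .\end{aligned}$$
Maximizing over $D\ge0$ proves the claim. ∎

Next we approximate $R_r$ using only low frequencies of
$$c(\omega):=\sum_{j=1}^M\cos(\omega\lambda_j).$$
Fix a bandwidth $\Omega>0$ and let $m:=\lceil\ell\rceil\ge2$. Let $Y$ have density proportional to $(\sin y/y)^{2m}$, and put
$$\xi:=2mY/\Omega,\qquad h:=2em/\Omega .$$
The variable $\xi$ is symmetric, and its characteristic function $\chi$ vanishes outside $[-\Omega,\Omega]$.

Integrating over $|y|\le m^{-1/2}$ shows that $\int(\sin y/y)^{2m}dy\ge m^{-1/2}$. Therefore
$$\mathbb E\,Y^2\mathbf 1_{\{|Y|>e\}}\le \frac{2\sqrt m\,e^{3-2m}}{2m-3}\lesssim e^{-2m}\le \frac{r_M}{M}.$$
In terms of $\xi$, this gives
$$\mathbb E\,\xi^2\mathbf 1_{\{|\xi|>h\}}\lesssim h^2r_M/M,\qquad \mathbb E\,\xi^2\lesssim h^2.\tag{3.1}$$
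Define
$$H(\tau):=(M-r)(\tau^2-\mathbb E\xi^2)-\int w_\tau(\omega)\chi(\omega)c(\omega)\,d\omega.\tag{3.2}$$
This is a smoothed version of the usual dual formula for a sum of order statistics (Rockafellar and Uryasev (2000)).

**Lemma 2.**

*(i) $H(\tau)\le R_r$ for all $\tau\ge0$.*

*(ii) There is $\tau_*\in[0,\lambda_{r+1}+h]$ with $R_r-H(\tau_*)\lesssim r_Mh(h+\lambda_{r+1})$.*

*(iii) $H(\tau')-H(\tau)\le2M\tau'(\tau'-\tau)$ for $0\le\tau\le\tau'$.*

*Proof.* The integral in (3.2) equals $\sum_j\mathbb Eg_\tau(\lambda_j+\xi)$. It is nondecreasing in $\tau$, which gives (iii). Since $\mathbb E(\lambda_j+\xi)^2=\lambda_j^2+\mathbb E\xi^2$, we also obtain
$$R_r-H(\tau)=\sum_{j>r}\mathbb E\big((\lambda_j+\xi)^2-\tau^2\big)_++\sum_{j\le r}\mathbb E\big(\tau^2-(\lambda_j+\xi)^2\big)_+ .\tag{3.3}$$
This proves (i).

For (ii), write $b=\lambda_{r+1}$. Take $\tau_*=b+h$ if $r\le M/2$, and $\tau_*=(b-h)_+$ otherwise. We have $|\lambda_j+\xi|\le b+|\xi|$ for $j>r$, and $|\lambda_j+\xi|\ge(b-|\xi|)_+$ for $j\le r$. So, with $y=|\xi|+h$, every integrand in (3.3) is at most
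$$(b+y)^2-(b-y)_+^2\le4y(b+y).$$

One of the two sums has $r_M$ terms, namely the second if $r\le M/2$ and the first otherwise. By (3.1), each of its terms is $\lesssim h(h+b)$. In the other sum the integrands vanish on $\{|\xi|\le h\}$, by the choice of $\tau_*$. By (3.1), each of its terms is $\lesssim h(h+b)r_M/M$. ∎

The last lemma provides the priors for the lower bounds. It produces two measures with many equal moments that differ substantially, although they put only mass $p$ outside a short interval.

**Lemma 3.** *Let $K\in\mathbb N$, $a>0$, $0<p\le1$ and*
$$0<t\le\frac a{34}\min\Big(1,\frac{\log(e/p)}K\Big).$$
*Let $f$ be continuous on $[-a,a]$, with $f=0$ on $[-t,t]$ and $|f(x)|\le3x^2/t^2$. Assume that $f(x_0)\ge1$ for some $x_0\in\{-2t,2t\}$. Then there are probability measures $\mu_0,\mu_1$ on $[-a,a]$ with equal moments up to order $K$ such that*
$$\int_{|x|>t}x^2\,d\mu_k\le pt^2\quad(k=0,1),\qquad \int f\,d\mu_1-\int f\,d\mu_0\ge10^{-4}p .$$

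*Proof.* By scaling we may take $a=1$. Put $\varepsilon=10^{-4}$ and
$$v(x):=1+\frac4p\Big(\frac{|x|}t-\frac12\Big)_+^2 .$$
We claim that no real polynomial $q$ of degree at most $K$ satisfies $|f-q|\le\varepsilon pv$ on $[-1,1]$. Such a polynomial would satisfy
$$|q|\le\varepsilon p\ \text{ on }[-t/2,t/2],\qquad |q(x)|\le4(1+x^2/t^2)\ \text{ on }[-1,1],\qquad q(x_0)\ge1-10\varepsilon .$$

Let $\psi(z)=z+\sqrt{z^2-1}$, with the branch for which $|\psi|\ge1$. Bernstein's inequality $|q|\le|\psi|^K\max_{[-1,1]}|q|$ shows that
$$|q(x)|\le4(1+x^2/t^2)|\psi(x)|^K\qquad\text{for all real }x.$$
The function $q(z)\psi(z)^{-K}(1-\mathrm iz/t)^{-2}$ is analytic and bounded in the upper half-plane. By the maximum principle its modulus there is at most $4$. For $|z|\le1/2$ we have $\log|\psi(z)|=|\operatorname{Im}\arcsin z|\le2|z|$. Since $q$ is real, it follows that
$$|q(z)|\le4\cdot18^2e^{34Kt}\le1296\,e/p\qquad\text{for }|z|\le17t .$$

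Apply Hadamard's three circles theorem to $\zeta\mapsto q\big(\frac t4(\zeta+\zeta^{-1})\big)$ on $1\le|\zeta|\le64$. The inner circle is mapped onto $[-t/2,t/2]$ and the outer circle into $\{|z|\le17t\}$. The point $x_0$ corresponds to $|\zeta|=4+\sqrt{15}\le8$. Hence
$$|q(x_0)|\le(\varepsilon p\cdot1296\,e/p)^{1/2}<0.6 .$$
This contradiction proves the claim.

By the Hahn–Banach theorem for the norm $\sup|\cdot|/v$ on $C[-1,1]$, there is a signed measure $\nu$ that annihilates all polynomials of degree at most $K$ and satisfies
$$\int v\,d|\nu|\le1,\qquad \int f\,d\nu\ge\varepsilon p .$$
Its positive and negative parts have the same mass, which is at most $1/2$. Complete them to probability measures $\mu_1$ and $\mu_0$ by adding the same atom at $0$. The tail bound follows from $v(x)\ge x^2/(pt^2)$ for $|x|\ge t$. ∎

## 4 Proof of Theorem 4

For a complex $M\times M$ matrix $B$ put
$$\check B:=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad f_\omega(B):=\tfrac12\operatorname{tr}\exp(\mathrm i\omega\check B),$$
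where the transpose is taken without conjugation. The function $f_\omega$ is entire in $B$ and even in $\omega$, and $f_\omega(C)=c(\omega)$. We estimate $c(\omega)$ by
$$\hat c(\omega):=\mathbb E_G\,f_\omega(X+\mathrm iG).$$
This is a function of $X$ alone, and it is real because $G$ and $-G$ have the same law. The bounds in the next proposition do not depend on the size of $C$.

**Proposition 1.**

*(i) For $|\omega|\le2M$ we have $\|\hat c(\omega)-c(\omega)\|_{L^2}\lesssim\sqrt M\,|\omega|\,e^{4|\omega|}$.*

*(ii) Let $\Omega=\frac1{40}\log M$. There is a random variable $W$, not depending on $r$, with $\|W\|_{L^2}\lesssim M^{0.6}$ and*
$$\Big|\int w_\tau\chi\,(\hat c-c)\,d\omega\Big|\le\tau W\qquad\text{for all }\tau\ge0 .$$

*Proof.* Put $\beta(B):=\exp(|\omega|\,\|\operatorname{Im}B\|_{S_\infty})$, where the imaginary part is taken entrywise. Trotter's product formula gives $\|\exp(x\mathrm i\omega\check B)\|_{S_\infty}\le\beta(B)^x$ for $x\ge0$.

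By Duhamel's formula, the $k$-th derivative of $f_\omega$ at $B$ in a direction $V$ is $\frac12(\mathrm i\omega)^k$ times an average of traces
$$\operatorname{tr}\big(e^{x_0\mathrm i\omega\check B}\,\check V\,e^{x_1\mathrm i\omega\check B}\cdots\check V\,e^{x_k\mathrm i\omega\check B}\big),\qquad x_j\ge0,\quad \textstyle\sum_jx_j=1 .$$
Let $\partial$ denote the derivative with respect to any one entry. Hölder's inequality for Schatten norms yields, for $k\ge1$,
$$|\partial^kf_\omega(B)|\le|\omega|^k\beta(B),\qquad |D^2f_\omega(B)[V,V]|\le\omega^2\beta(B)\|V\|_{S_2}^2 .\tag{4.1}$$

(i) For real $A$ let $\Phi(A):=\mathbb E_Gf_\omega(C+A+\mathrm iG)$, so that $\hat c(\omega)=\Phi(E)$. By (4.1) and (2.2), we have $|\partial^k\Phi|\le|\omega|^ke^{3|\omega|}$.

Let $G'$ be an independent copy of $G$. The law of $G'+\mathrm iG$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives $\mathbb E\Phi(G')=f_\omega(C)=c(\omega)$.

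Now replace the entries of $E$ by those of $G'$ one at a time, and expand to third order. The first two moments agree, so
$$|\mathbb E\Phi(E)-c(\omega)|\le\frac{M^2}6\big(\mathbb E|E_{11}|^3+\mathbb E|G_{11}|^3\big)|\omega|^3e^{3|\omega|}\lesssim\sqrt M\,|\omega|^3e^{3|\omega|}.$$
The Efron–Stein inequality gives $\operatorname{Var}\Phi(E)\le M\omega^2e^{6|\omega|}$. This proves (i).

(ii) Let $C=\sum_j\lambda_ju_jv_j^T$ be a singular value decomposition, and put $\eta_j:=u_j^TEv_j$. Then $\|\sum_j|\eta_j|\|_{L^2}\le\sqrt M$ and
$$Df_\omega(C)[E]=-\omega\sum_j\eta_j\sin(\omega\lambda_j).$$
Define the remainder $\Gamma(\omega):=\hat c(\omega)-c(\omega)-Df_\omega(C)[E]$. By (i),
$$\|\Gamma(\omega)\|_{L^2}\lesssim\sqrt M|\omega|e^{4|\omega|}.$$
Taylor's formula in the direction $E+\mathrm iG$, together with (4.1) and $\mathbb EG=0$, also gives
$$|\Gamma(\omega)|\le\tfrac12\omega^2\,\mathbb E_G\Big[\big(\|E\|_{S_2}^2+\|G\|_{S_2}^2\big)e^{|\omega|\|G\|_{S_\infty}}\Big].$$
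Thus $\|\Gamma(\omega)\|_{L^2}\lesssim M\omega^2$ for $|\omega|\le1$. Put
$$W:=2\int_{-\Omega}^\Omega\frac{|\Gamma(\omega)|}{\omega^2}\,d\omega+2\sum_j|\eta_j| .$$
We use the second bound on $\Gamma$ for $|\omega|\le1/M$ and the first bound elsewhere. This gives
$$\|W\|_{L^2}\lesssim\sqrt M(\log M+e^{4\Omega})\lesssim M^{0.6}.$$

It remains to check the pointwise bound. The contribution of $\Gamma$ is controlled by (2.4) and $|\chi|\le1$. The linear term contributes $\sum_j\eta_j\tilde g_\tau'(\lambda_j)$, where $\tilde g_\tau(x)=\mathbb Eg_\tau(x+\xi)$. This function is $2\tau$-Lipschitz, which completes the proof. ∎

*Proof of Theorem 4.* Let $\Omega=\frac1{40}\log M$, so that $h\sim\gamma_r$. Let $\hat H$ be defined by (3.2) with $\hat c$ in place of $c$. Put $\hat\tau:=\lambda_{r+1}(X)+M^{0.2}$ and
$$\hat R_r:=\begin{cases}\|X-\hat\pi_rX\|_{S_2}^2-(M-r)&\text{if }r_M\le M^{0.9},\\[2pt] \max_{0\le\tau\le\hat\tau}\hat H(\tau)&\text{if }r_M>M^{0.9},\end{cases}\qquad \hat F_r:=\hat S-\hat R_r .\tag{4.2}$$

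Suppose first that $r_M>M^{0.9}$. By Lemma 2(i) and Proposition 1, we have $\hat R_r\le R_r+\hat\tau W$. Evaluating $\hat H$ at $\tau_*\wedge\hat\tau$ and using Lemma 2(iii) gives
$$\hat R_r\ge H(\tau_*)-2M\tau_*(\tau_*-\hat\tau)_+-\hat\tau W .$$
By Weyl's inequality,
$$\hat\tau\le\lambda_{r+1}+\sigma_1+M^{0.2},\qquad(\tau_*-\hat\tau)_+\le(\sigma_1+h-M^{0.2})_+\le M^{-0.2}(\sigma_1+h)^2 .$$
Combining these bounds with Lemma 2(ii), we get
$$|\hat R_r-R_r|\lesssim r_M\gamma_r(\gamma_r+\lambda_{r+1})+(1+\lambda_{r+1})\,U,\tag{4.3}$$
where
$$U:=(M^{0.2}+\sigma_1)W+M^{0.8}(1+\sigma_1)^2 .$$
The variable $U$ does not depend on $r$. It satisfies $\mathbb EU\lesssim M^{0.8}\lesssim r_M\gamma_r^2$, so the bound for $\hat R_r$ follows.

Now let $r_M\le M^{0.9}$. Here $\hat F_r$ is the empirical estimator, and
$$\hat R_r=\|(\mathrm{Id}-\pi_r)X\|_{S_2}^2-(M-r)-Z_{\hat\pi_r}.$$
Lemma 1 and (2.3) give
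$$\mathbb E|\hat R_r-R_r|\lesssim r_M(1+\lambda_{r+1}).\tag{4.4}$$
This suffices, since $\gamma_r\ge0.1$. The same argument applies to the empirical estimator at any rank.

In both cases, (2.3) gives
$$\mathbb E|\hat S-\|C\|_{S_2}^2|\lesssim1+\lambda_{r+1}+M^{-1/2}\|\pi_rC\|_{S_2}.$$
The bound for $\hat F_r$ now follows from (2.1). ∎

## 5 Proof of Theorem 3

### 5.1 The upper bound

If $\lambda>1/16$, then $\rho\sim r_M\gamma_r\lambda$, and (i) follows from Theorem 4 and (2.1).

Let $\lambda\le1/16$ and put $L:=\log(1/\lambda)\sim\log(1+1/\lambda)$. If $\gamma_rL\ge1/120$, the estimator $0$ has error at most $r_M\lambda^2\lesssim\rho$. So assume that $\gamma_rL<1/120$. Then $r_M\ge M^{0.9}$ and $\lambda\ge M^{-1/120}$. The integer
$$K:=\Big\lfloor\frac{\log M}{30L}\Big\rfloor$$
satisfies $3\ell\le K\le\log M$, and $\rho\sim r_M\lambda^2\ell/K$.

Since the spectrum is confined to $[0,\lambda]$, we can extrapolate $c$ to the larger bandwidth $\Omega:=K/(16\lambda)$. For $|x|\le\lambda$ and $|\omega|\le\Omega$, the binomial series gives
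$$e^{\mathrm i\omega x}=\sum_{k\ge0}\binom\omega k(e^{\mathrm ix}-1)^k,\qquad\Big|\binom\omega k\Big|\le\frac{(\Omega+k)^k}{k!}.$$
For $k>K$, the $k$-th term has modulus at most $(e\lambda+e/16)^k\le e^{-k}$. The sum of the terms with $k\le K$ has the form $\sum_{n=0}^Ka_n(\omega)e^{\mathrm inx}$. Its coefficients are real, and
$$\sum_{n=0}^K|a_n(\omega)|\le\sum_{k\le K}\frac{1}{k!}\Big(\frac K{4\lambda}\Big)^k\le\lambda^{-K}.$$
Put $\tilde c(\omega):=\sum_{n=0}^Ka_n(\omega)\hat c(n)$. We have $Ke^{4K}\le\lambda^{-2K}$ and $\lambda^{-3K}\le M^{0.1}$. Hence Proposition 1(i) yields
$$\mathbb E|\tilde c(\omega)-c(\omega)|\lesssim Me^{-K}+M^{0.6}\lesssim r_M\ell/K\qquad(|\omega|\le\Omega).$$
In the last step we used $Me^{-K}\le r_Me^{-2K/3}$.

For this bandwidth, $h\sim\lambda\ell/K\lesssim\lambda$. Let $\tilde H$ be (3.2) with $\tilde c$ in place of $c$, and put
$$\tilde R:=\max_{0\le\tau\le\lambda+h}\tilde H(\tau).$$
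By (2.4), $\int\sup_{\tau\le\lambda+h}|w_\tau|\,d\omega\lesssim\lambda^2$. Lemma 2 therefore gives
$$\mathbb E|\tilde R-R_r|\lesssim r_Mh\lambda+r_M\lambda^2\ell/K\lesssim\rho .$$
Take $\hat T=\tilde R$ if $r>M/2$, and $\hat T=\hat S-\tilde R$ otherwise. By (2.3), the additional error of $\hat S$ is $\lesssim1\lesssim\rho$. This proves (i). ∎

### 5.2 The lower bound

In this subsection $E$ is Gaussian, and $d_{TV}$ denotes the total variation distance.

**Lemma 4.** *Let $\mu_0,\mu_1$ be probability measures on $[-a,a]$, $a\le1/8$, with equal moments up to order $K\ge0$. Let $(u_1,\dots,u_n)$ be a uniformly distributed orthonormal frame in a subspace $\mathcal V\subset\mathbb R^M$ with $\dim\mathcal V-n+1\ge M/4$. Let $\theta_1,\dots,\theta_n$ be i.i.d. with law $\mu_k$, independent of the frame and of $E$. For a deterministic matrix $C_0$, let $P_k$ be the law of*
$$C_0+\sum_{j=1}^n\theta_ju_ju_j^T+E .$$
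*Then $d_{TV}(P_0,P_1)\le2n(3a)^{K+1}$.*

*Proof.* Change the law of the $\theta_j$ one at a time. At each step, condition on the other $n-1$ pairs $(\theta_i,u_i)$. By convexity of $d_{TV}$, it suffices to bound the distance between the two laws of $\theta uu^T+E$, where $u$ is uniform on the sphere of a subspace of dimension $d\ge M/4$.

Let $q_0,q_1$ be the densities of these laws with respect to the law of $E$. Put $\nu=\mu_1-\mu_0$, and let $u'$ be an independent copy of $u$. Then
$$\begin{aligned}\mathbb E\,(q_1-q_0)^2(E)&=\iint\mathbb E\,e^{M\theta\theta'\langle u,u'\rangle^2}\,d\nu(\theta)\,d\nu(\theta')\\&=\sum_{j>K}\frac{M^j}{j!}\,\mathbb E\langle u,u'\rangle^{2j}\Big(\int\theta^j\,d\nu\Big)^2 .\end{aligned}$$
We have $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!/d^j\le j!\,(2/d)^j$. So the sum is at most
$$4\sum_{j>K}(8a^2)^j\le16(3a)^{2K+2}.$$
By the Cauchy–Schwarz inequality, each step costs at most $2(3a)^{K+1}$. ∎

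We now construct two priors, which are used again in Section 6. Fix an integer $2\le s\le M/2$, a number $0<a\le1/8$ and a sign $\iota\in\{-1,1\}$. With $\ell=\log(eM/s)$, put
$$n:=\Big\lfloor \frac M4\Big\rfloor,\quad p:=\frac s{16M},\quad K:=1+\Big\lceil\frac{\log(8M)}{\log(1/(3a))}\Big\rceil,\quad t:=\frac a{34}\min\Big(1,\frac\ell K\Big).$$
For $b\ge4t$ define
$$\phi(x):=\Big(\iota\big[(b+x)^2-(b+\iota t)^2\big]\Big)_+ .$$
This function vanishes on $[-t,t]$, is at most $2b|x|+x^2$, and satisfies $\phi(2\iota t)\ge bt$. So Lemma 3 applies to $f=\phi/(bt)$ and gives measures $\mu_0,\mu_1$.

Let $C_0$ be diagonal, with first $M-s$ entries $b$ and last $s$ entries $b+\iota t$. Let $\mathcal V$ be spanned by the first $M-s$ coordinate vectors. Under the prior $k\in\{0,1\}$ we take
$$C=C_0+\sum_{j=1}^n\theta_ju_ju_j^T$$
as in Lemma 4. The singular values of $C$ are the $n$ numbers $|b+\theta_j|$, together with $M-s-n$ copies of $b$ and $s$ copies of $b+\iota t$.

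Put $\Sigma:=\sum_j\phi(\theta_j)$. Let $\mathcal A$ be the event that fewer than $s$ of the $|\theta_j|$ exceed $t$. We have $s/128\le np\le s/64$. Hence Lemmas 3 and 4 and Markov's inequality give
$$d_{TV}(P_0,P_1)\le\tfrac1{16},\qquad \mathbb P_k(\mathcal A)\ge\tfrac{63}{64},\tag{5.1}$$
$$\mathbb E_1\Sigma-\mathbb E_0\Sigma\gtrsim sbt,\qquad\mathbb E_k\Sigma\le sbt,\qquad\operatorname{Var}_k\Sigma\le9np\,a^2b^2\le sa^2b^2 .\tag{5.2}$$

*Proof of Theorem 3(ii).* Take $s=r_M$, $b=\lambda/2$ and $a=\min(\lambda/2,1/8)$. Take $\iota=1$ if $r\le M/2$, and $\iota=-1$ otherwise. Let $s_0\ge2$ be a large absolute constant.

Suppose that $s\ge s_0$. Both priors are supported on $\{\lambda_1\le\lambda\}$. On $\mathcal A$, the $s$-th largest singular value (if $\iota=1$) or the $s$-th smallest (if $\iota=-1$) equals $b+\iota t$. Therefore
$$T_r=s(b+\iota t)^2+\iota\Sigma\qquad\text{on }\mathcal A .\tag{5.3}$$

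Since $K\lesssim1+\log M/\log(1/a)$, we have
$$t\gtrsim a\min\big(1,\gamma_r\log(1/a)\big).$$
Distinguishing $\lambda\le1/4$ and $\lambda>1/4$, we conclude that $sbt\gtrsim\rho$. By (2.1) we also have $a/t\lesssim\log(es)$.

Let $\Delta:=\mathbb E_1\Sigma-\mathbb E_0\Sigma$. By (5.2), the standard deviation of $\Sigma$ is $\lesssim\Delta\log(es)/\sqrt s$. For $s_0$ large, Chebyshev's inequality and (5.3) thus give two constants at distance $\Delta$ with the following property. Under the prior $k$, with probability at least $0.9$, $T_r$ lies within $\Delta/4$ of the $k$-th constant.

Given $\hat T$, consider the test that chooses the constant nearer to $\hat T$. By (5.1), its two error probabilities sum to at least $15/16$. So under one of the priors, $|\hat T-T_r|\ge\Delta/4$ has probability at least $1/3$. This proves the claim for $s\ge s_0$.

If $s<s_0$, compare $C=b\,\mathrm{Id}$ with $C=b\,\mathrm{Id}+\iota a\,uu^T$, where $u$ is uniform on the unit sphere. In each case $T_r$ is deterministic, and the two values differ by at least $ab$. Lemma 4 with $n=1$ and $K=0$ gives $d_{TV}\le3/4$. The minimax risk is therefore
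$$\gtrsim ab\gtrsim\min(\lambda^2,\lambda)\gtrsim\rho .\qquad∎$$

## 6 Application: Selecting the rank

We return to (1.1). For $C\ne0$ put $\alpha_r:=F_r/\|C\|_{S_2}^2$, with $\alpha_0=0$ and $\alpha_M=1$. The integer $r_\alpha$ is discontinuous in $C$, so we measure the error of a proposed rank $k\in\{1,\dots,M\}$ on the scale of $\alpha$:
$$d_\alpha(k):=\max(\alpha-\alpha_k,\ \alpha_{k-1}-\alpha,\ 0).$$
Then $d_\alpha(r_\alpha)=0$. In general, $d_\alpha(k)\le\varepsilon$ means that rank $k$ captures at least the fraction $\alpha-\varepsilon$ of the energy, while rank $k-1$ captures at most $\alpha+\varepsilon$.

**Theorem 5 (Optimal rank selection).**

*(i) There are estimators $\hat r_\alpha$, depending only on $X,\sigma,\alpha$, such that for every $C\neq0$*
$$\mathbb E\sup_{0<\alpha\le1}d_\alpha(\hat r_\alpha)\lesssim\min\Big(1,\frac{\sigma M}{\|C\|_{S_2}\log M}\Big).$$

*(ii) For every $\alpha\in(0,1)$ there are $c(\alpha)>0$ and $M_0(\alpha)$ with the following property. For Gaussian noise, $M\ge M_0(\alpha)$ and $S>0$, every estimator $\hat r$ satisfies*
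$$\sup_{\|C\|_{S_2}\ge S}\mathbb E\,d_\alpha(\hat r)\ge c(\alpha)\min\Big(1,\frac{\sigma M}{S\log M}\Big).$$

The noise has expected energy $\sigma^2M^2$. Uniformly consistent rank selection is therefore possible exactly when the ratio of signal energy to noise energy is $\gg(\log M)^{-2}$. In particular, this ratio may tend to zero. By contrast, Theorem 2 shows that the empirical estimator of $F_{\lfloor M/2\rfloor}$ can have a bias proportional to $\|C\|_{S_2}^2$ when the ratio is a large constant.

*Proof.* (i) Put $N:=\|C\|_{S_2}$ and $\varepsilon:=\sqrt M/(N\log M)$. We may assume $\varepsilon\le1$. We first show that the estimators (4.2) satisfy
$$\mathbb E\max_r|\hat F_r-F_r|+\mathbb E|\hat S-N^2|\lesssim\frac{N\sqrt M}{\log M}+\frac M{\log^2M}\le2\varepsilon N^2 .\tag{6.1}$$
The term with $\hat S$ is covered by (2.3). Hence for each $r$ it suffices to bound either $\hat F_r-F_r$ or $\hat R_r-R_r$.

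If $r_M\le M^{0.9}$, one of these two differences is a sum of $r_M$ terms $\lambda_j(X)^2-\lambda_j^2-1$. By the Weyl and Cauchy–Schwarz inequalities, its modulus is at most
$$2\sigma_1M^{0.45}N+M^{0.9}(\sigma_1^2+1).$$

If $r_M>M^{0.9}$, we use (4.3) with
$$\lambda_{r+1}\le N/\sqrt{r_M},\qquad\sqrt{r_M}\,\gamma_r\lesssim\sqrt M/\log M .$$
This gives
$$|\hat R_r-R_r|\lesssim\frac{N\sqrt M}{\log M}+\frac M{\log^2M}+(1+NM^{-0.45})U .$$
Neither bound depends on $r$, and $\mathbb EU\lesssim M^{0.8}$. So (6.1) follows.

For $1\le r<M$, let $\hat\alpha_r$ be $\hat F_r/\hat S$ truncated to $[0,1]$, and let $\hat\alpha_r=0$ if $\hat S\le0$. Put $\hat\alpha_0=0$ and $\hat\alpha_M=1$. Distinguishing whether $|\hat S-N^2|\le N^2/2$, we find
$$|\hat\alpha_r-\alpha_r|\le2\big(|\hat F_r-F_r|+|\hat S-N^2|\big)/N^2 .$$
Set $\hat r_\alpha:=\min\{r:\hat\alpha_r\ge\alpha\}$. Then $d_\alpha(\hat r_\alpha)\le\max_r|\hat\alpha_r-\alpha_r|$ for all $\alpha$, and (6.1) proves (i).

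(ii) In this part, constants may depend on $\alpha$. We use the priors of Section 5.2 with
$$s=\lfloor\alpha M/4\rfloor,\qquad a=1/8,\qquad\iota=1,\qquad b=\max(4t,\,2S/\sqrt M).$$
Here $t\sim1/\log M$. Under both priors, $\|C\|_{S_2}^2\ge\frac34Mb^2\ge S^2$.

Since $K\ge2$, the mean $Q$ of $\|C\|_{S_2}^2$ is the same under both priors. From $\int x^2d\mu_k\le2t^2$ we get $\frac34Mb^2\le Q\le3Mb^2$. Moreover, by (5.2),
$$\bar F:=s(b+t)^2+\tfrac12(\mathbb E_0\Sigma+\mathbb E_1\Sigma)\le2sb^2\le\alpha Q .$$
Hence $y:=(\alpha Q-\bar F)/(1-\alpha)$ satisfies $0\le y\lesssim Mb^2$.

Now replace the last diagonal entry of $C_0$ by $\sqrt{(b+t)^2+y}$. This does not affect (5.1) or (5.2). It increases $\|C\|_{S_2}^2$ by $y$, and on $\mathcal A$ it also increases $F_s$ by $y$. By the choice of $y$, on $\mathcal A$ we have
$$F_s-\alpha\|C\|_{S_2}^2=\Big(\Sigma-\tfrac12(\mathbb E_0\Sigma+\mathbb E_1\Sigma)\Big)-\alpha\big(\|C\|_{S_2}^2-Q-y\big).$$

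The right-hand side has mean $-\Delta/2$ under the prior $0$ and mean $\Delta/2$ under the prior $1$, where $\Delta=\mathbb E_1\Sigma-\mathbb E_0\Sigma\gtrsim Mbt$. Its standard deviation is $\lesssim\sqrt M(1+b)$. This is $o(Mbt)$, uniformly in $S$, because $b\ge4t$. By Markov's inequality, $\|C\|_{S_2}^2\lesssim Mb^2$ with probability at least $63/64$.

So for $M$ large there is a number
$$\zeta\gtrsim t/b\gtrsim\min\Big(1,\frac{\sqrt M}{S\log M}\Big)$$
such that $\alpha_s\le\alpha-\zeta$ with probability at least $0.9$ under the prior $0$, and $\alpha_s\ge\alpha+\zeta$ with probability at least $0.9$ under the prior $1$.

On the first event, $\hat r\le s$ implies $d_\alpha(\hat r)\ge\zeta$. On the second event, $\hat r>s$ implies the same. By (5.1),
$$P_0(\hat r\le s)+P_1(\hat r>s)\ge15/16 .$$
Hence $\mathbb E\,d_\alpha(\hat r)\ge\zeta/3$ under one of the two priors. ∎

The lower bounds in Theorems 3 and 5 show that the rates are optimal over any class of noise laws with bounded $m_4/\sigma^4$ that contains the Gaussian law. We do not claim that they are optimal for each individual non-Gaussian law.
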